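# Local polynomial empirical likelihood with estimating equations of infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local polynomial empirical likelihood estimator is known to be asymptotically normal when every estimating equation has a moment of order greater than two. We show that the same estimator, without trimming, remains asymptotically normal at the usual rate when some or even all of the equations have infinite variance. Besides standard regularity conditions, we require that the square-integrable linear combinations of the equations identify the regression function, and that the remaining equations are Lipschitz in mean in the parameter and satisfy a tail balance condition. The balance condition holds for every centrally symmetric law, however heavy its tails. The limiting covariance is that of an oracle who knows which combinations are square-integrable. When the equations are integrable and hold exactly, this covariance is also a local efficiency bound. Finally, we give a model in which, without the balance condition, no local estimator can be efficient under bounded errors and keep the usual rate under all integrable errors.

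*Keywords:* efficiency bound; empirical likelihood; infinite variance; local polynomial; nonparametric regression.

## 1. Introduction

Empirical likelihood (Owen 1988; Qin and Lawless 1994) combines several estimating equations without a model for the error distribution. Zhang and Liu (2003) localized the method to estimate a regression function. Their main theorem states that the resulting estimator is asymptotically normal, with the variance of the best linear combination of the equations. It requires all the equations to have a moment of order greater than two. In this paper we study the same estimator when that requirement fails.

To see why this matters, consider the model $Y=\theta(X)+\varepsilon$ with $\varepsilon$ symmetric given $X$. A natural constraint function, used by Zhang and Liu in their data analysis, is $G(y,t)=(y-t,(y-t)^3)^\top$. Their theorem then needs more than six moments of $\varepsilon$, whereas least squares needs two. Discarding the doubtful equations is not always possible, since every coordinate of $G$ may have infinite variance while an unknown linear combination has finite variance.

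More generally, let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ is real and $Y$ may be a vector. A known function $G$ with values in $\mathbb R^k$ describes the real function $\theta$ through
$$
\mathrm E\{G(Y,\theta(X))\mid X\}=0. \tag{1.1}
$$
We also allow equations that are centred by symmetry and have no mean. Let $K$ be a bounded probability density vanishing outside $[-1,1]$, and let $z(v)=(1,v,\dots,v^p)^\top$. For a point $x_0$ and a bandwidth $h$, put
$$
v_i=(X_i-x_0)/h,\quad w_i=K(v_i),\quad z_i=z(v_i),\quad G_i(\beta)=G(Y_i,z_i^\top\beta)\otimes z_i .
$$
In Lagrangian form, the negative local log empirical likelihood ratio is
$$
R_n(\beta)=\sup_\alpha\Phi_n(\beta,\alpha),\qquad 
\Phi_n(\beta,\alpha)=\sum_{i:\,w_i>0}w_i\log\{1+\alpha^\top G_i(\beta)\}, \tag{1.2}
$$
where $\log s=-\infty$ for $s\le0$. The estimator $\hat\beta=(\hat\beta_0,\dots,\hat\beta_p)^\top$ minimizes $R_n$, up to $o_p(1)$, over a fixed compact set $\Theta$, and $\hat\theta(x_0)=\hat\beta_0$. We write $\hat\alpha$ for the maximizer of $\Phi_n(\hat\beta,\cdot)$.

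Under the conditions of Section 4, we show that near the true value $R_n$ splits into two parts. One is the usual quadratic form in the square-integrable combinations of the equations. The other contains the effect of the extreme observations and does not depend on $\beta$. Asymptotic normality and a Wilks theorem follow. We also obtain a local efficiency bound, and show that our balance condition on the tails cannot be omitted.

Local estimation from overidentifying equations has been developed further by Lewbel (2007) and by Bravo (2023), who treats generalized empirical likelihood for dependent data. Bravo (2026) allows misspecification and again assumes moments of order greater than two. For finite-dimensional parameters, Parente and Smith (2011) and Peng and Schick (2018) allow non-smooth equations. All these results, like the efficiency bound of Chamberlain (1987), involve a finite covariance matrix for the equations. Young *et al.* (2026) adapt to the error density by a different local polynomial method, also with finite variance. For heavy tails, existing approaches change the procedure, by modelling the tails (Peng 2004) or by trimming the equations (Hill and Renault 2010; Hill and Prokhorov 2016). We know of no earlier theorem giving the efficient normal limit for the unmodified overidentified estimator with equations of infinite variance, even in the parametric case.

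The classical argument of Owen shows that all empirical likelihood weights are nearly uniform, which need not be true here. Our substitute is Lemma A.3, which bounds their total distortion without any moment assumption. It is similar in spirit to the stability of self-normalized sums under symmetry (Efron 1969). Its proof combines Auerbach's maximal determinant basis with localized envelopes, as used by Giné and Koltchinskii (2006).

Section 2 states the results and Section 3 gives examples. The conditions are collected in Section 4 and the proofs in the Appendix.

## 2. Asymptotic theory

Write $\mathrm P_x$ and $\mathrm E_x$ for conditional probability and expectation given $X=x$. Let $\xi=G(Y,\theta(X))$ and
$$
L=\{a\in\mathbb R^k:\mathrm E_{x_0}(a^\top\xi)^2<\infty\}.
$$
This linear space is unknown to the statistician. Since $R_n$ is unchanged by nonsingular linear transformations of $G$, we may choose coordinates for the analysis in which
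$$
G=(g^\top,u^\top)^\top,\qquad g\in\mathbb R^{k_1},\quad u\in\mathbb R^{k_2},\qquad L=\mathbb R^{k_1}\times\{0\}.
$$
Thus, at $x_0$, $g$ is square-integrable and no nonzero combination of the coordinates of $u$ is. The conditions need hold for only one such choice of coordinates. Set
$$
V=\mathrm E_{x_0}\{g(Y,\theta(x_0))g(Y,\theta(x_0))^\top\},\qquad 
D=\partial_t\,\mathrm E_{x_0}g(Y,t)\big|_{t=\theta(x_0)},\qquad I=D^\top V^{-1}D. \tag{2.1}
$$
The number $I$ does not depend on the coordinates.

### 2.1. Bias, covariance and normality

Let $f_0$ be the density of $X$ at $x_0$, and define
$$
S=\int Kzz^\top,\qquad S^*=\int K^2zz^\top,\qquad \Omega=S^{-1}S^*S^{-1},
$$
$$
\lambda_n=\Big(\theta(x_0),h\theta'(x_0),\dots,\frac{h^p\theta^{(p)}(x_0)}{p!}\Big)^\top,\qquad
\mathrm{bias}_n=\frac{h^{p+1}\theta^{(p+1)}(x_0)}{(p+1)!}\,S^{-1}\!\int v^{p+1}K(v)z(v)\,dv .
$$
Put $N=nh$ and $\delta=N^{-1/2}+h^{p+1}$. With $Z$ the envelope of $g$ and $\mathcal U$ the neighbourhood of $x_0$ defined in Section 4, we require
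$$
h\to0,\qquad N\to\infty,\qquad N\sup_{x\in\mathcal U}\mathrm P_x\{Z(Y)>\epsilon h^{-p-1}\}\to0\quad\text{for every }\epsilon>0. \tag{2.2}
$$
Under Condition A2 the last requirement is automatic if $nh^{2p+3}=O(1)$. It also holds for every $h\to0$ if $g$ is bounded.

We first give the rate of convergence.

**Theorem 1.** *Under Conditions A1–A5 and B in Section 4 and (2.2), $\hat\beta-\lambda_n=O_p(\delta)$.*

Our main result is the following.

**Theorem 2.** *Suppose that Conditions A1–A5 and B and (2.2) hold.*

(i) *We have*
$$
\hat\beta-\lambda_n-\mathrm{bias}_n=-\frac1{Nf_0I}\sum_{i=1}^nw_iS^{-1}z_i\,D^\top V^{-1}g(Y_i,\theta(X_i))+o_p(\delta). \tag{2.3}
$$

(ii) *If $nh^{2p+3}=O(1)$, then*
$$
\sqrt N(\hat\beta-\lambda_n-\mathrm{bias}_n)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\Omega}{f_0I}\Big).
$$
*Moreover, $\hat\alpha$ exists and is unique with probability tending to one, and its blocks corresponding to $g$ and $u$ satisfy*
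$$
\sqrt N\hat\alpha_g\xrightarrow{\mathcal L}\mathcal N(0,f_0^{-1}\Pi\otimes\Omega),\qquad \sqrt N\hat\alpha_u=o_p(1),
$$
*where $\Pi=V^{-1}-V^{-1}DD^\top V^{-1}/I$.*

(iii) *If $nh^{2p+3}\to0$, then*
$$
2\Big\{\inf_{\beta\in\Theta:\,\beta_0=\theta(x_0)}R_n(\beta)-\inf_{\beta\in\Theta}R_n(\beta)\Big\}\xrightarrow{\mathcal L}\frac{\Omega_{00}}{(S^{-1})_{00}}\,\chi_1^2 .
$$

**Remark 1.** If $L=\mathbb R^k$, Conditions A5 and B are empty, and we recover the covariances and leading bias in Theorem 2 of Zhang and Liu (2003). There is a gain in this case too. Their moment of order $\alpha_0>2$ is replaced by uniform square-integrability, their condition $hn^{1-2/\alpha_0}/\log n\to\infty$ is replaced by $nh\to\infty$, and $G$ may be discontinuous. With $\alpha_0$ moments, their condition $h^{p+1}n^{1/\alpha_0}\to0$ implies the last part of (2.2). Our other regularity conditions are similar to theirs, but neither set contains the other. We treat only the bias term of order $h^{p+1}$, and $k$ is fixed throughout.

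**Remark 2.** The constant in (iii) depends only on $K$ and $p$. Confidence intervals for $\theta(x_0)$ therefore need no estimate of $L$, of a tail index or of a variance.

**Remark 3.** With no covariate, $w_i=1$, $p=0$, $N=n$ and $\delta=n^{-1/2}$, the same proofs give these conclusions for the ordinary maximum empirical likelihood estimator of a real parameter.

### 2.2. Efficiency and adaptiveness

By (2.3), $\hat\beta$ behaves as if $L$ were known and $u$ had been discarded. The next theorem shows that no information is lost in this way. It gives a local efficiency bound for model (1.1), a notion left undefined by Zhang and Liu (2003, Section 2.2). Let $P$ be the law of $(X,Y)$, and let $\varphi$ range over the bounded measurable functions vanishing outside $[-1,1]$.

**Theorem 3.** *Suppose that Conditions A1–A3 and A5 hold, that $\mathrm E_x\|\xi\|<\infty$ and $\mathrm E_x\xi=0$ for all $x$, and that $h\to0$ and $N\to\infty$.*

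(i) *For every $\varphi$ and all large $n$ there is a law $P_{n,\varphi}$, with the same distribution of $X$, under which (1.1) holds for the function $\theta(x)+N^{-1/2}\varphi((x-x_0)/h)$, and such that under $P$*
$$
\log\frac{dP_{n,\varphi}^n}{dP^n}=-\frac1{\sqrt N}\sum_{i=1}^n\varphi(v_i)D^\top V^{-1}g(Y_i,\theta(X_i))-\frac{f_0I}2\int\varphi^2+o_p(1). \tag{2.4}
$$

(ii) *Call an estimator $\tilde\beta$ regular if*
$$
\sqrt N(\tilde\beta-\lambda_n-\mathrm{bias}_n)-S^{-1}\int Kz\varphi
$$
*has a limit law under $P^n_{n,\varphi}$ that does not depend on $\varphi$. If $I>0$, this law is the convolution of $\mathcal N(0,\Omega/(f_0I))$ with a probability measure.*

(iii) *If also Conditions A4 and B hold and $nh^{2p+3}=O(1)$, then $\hat\beta$ is regular and attains this bound.*

Regularity means that the estimator follows the $K$-weighted polynomial projection of a local perturbation of $\theta$. If $I=0$, the right side of (2.4) tends to zero, so perturbations of order $N^{-1/2}$ in the window cannot be detected. An informative square-integrable combination is therefore necessary for regular estimation at this rate.

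The balance condition cannot be removed either, even by changing the estimator. Let $X$, $Y^{(1)}$ and $Y^{(2)}$ be independent, with $X$ uniform on $(0,1)$, $Y^{(1)}\sim\mathcal N(0,1)$ and $Y^{(2)}\sim Q$, where $Q$ has mean zero. Take $x_0\in(0,1)$ and $G(y,t)=(y^{(1)}-t,\,y^{(2)}-t)^\top$, so that (1.1) holds with $\theta\equiv0$.

**Theorem 4.** *In this model, let $h\to0$, $N\to\infty$ and $nh^{2p+3}=O(1)$. Let $\tilde\theta_n$ be computed from the observations with $|X_i-x_0|\le h$. Suppose that $\tilde\theta_n-\hat\theta(x_0)=o_p(N^{-1/2})$ whenever $Q$ is nondegenerate and has bounded support. Then there is a $Q$ with mean zero and infinite variance for which Conditions A1–A5 hold with $I=1$, but $\sqrt N\tilde\theta_n$ is not bounded in probability.*

In particular, this applies to $\hat\theta(x_0)$ itself. We do not claim that Condition B is necessary for each individual law.

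## 3. Examples

Throughout this section, $\theta$ and the density of $X$ satisfy Condition A1.

**Example 1.** Let $Y=\theta(X)+\sigma(X)e$, where $\sigma$ is positive and continuous, and $e$ is independent of $X$ with a symmetric density and unit variance. Take $G(y,t)=(y-t,(y-t)^3)^\top$ and write $m_j=\mathrm Ee^j$. The increments of the cubic are bounded by $C|t-\theta(x)|(1+e^2)$, the linear equation gives identification, and symmetry gives Condition B. All the conditions hold, with
$$
I=\frac{m_6-6m_4+9}{\sigma^2(x_0)(m_6-m_4^2)}\quad\text{if }m_6<\infty,\qquad I=\frac1{\sigma^2(x_0)}\quad\text{if }m_6=\infty .
$$
Thus two moments suffice for Theorem 2(ii), in place of more than six. This covers $t_3$ errors, for which the cubic equation has no mean.

**Example 2.** Suppose that $k$ instruments measure the same curve and share impulsive disturbances:
$$
Y=\theta(X)\mathbf 1+\Gamma F+e,\qquad G(y,t)=y-t\mathbf 1 .
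$$
Here $X$, $F$ and $e$ are independent, $F$ has independent nondegenerate symmetric stable coordinates of index $\gamma<2$, and $e$ is centrally symmetric with positive definite covariance $\Sigma$. The unknown matrix $\Gamma$ has no zero row, and $\mathbf 1$ is not in its column space. Every coordinate of $G$ has infinite variance, and none has a mean if $\gamma\le1$. Nevertheless $L=\ker\Gamma^\top$, and Theorem 2 applies with
$$
I=\max_{a\ne0,\ \Gamma^\top a=0}\frac{(a^\top\mathbf 1)^2}{a^\top\Sigma a}>0 .
$$
The estimator eliminates the disturbances without being given $\Gamma$ or its rank. For $\gamma>1$, Theorem 3 applies as well.

## 4. Technical conditions

We assume that $(\theta(x_0),0,\dots,0)^\top$ is interior to $\Theta$. Let $\mathcal T$ be a compact interval whose interior contains $z(v)^\top\beta$ for all $|v|\le1$ and $\beta\in\Theta$. In the conditions, $s,t\in\mathcal T$, $r>0$, and $x$ ranges over a neighbourhood $\mathcal U$ of $x_0$ with $\theta(\mathcal U)\subset\mathcal T$. The constants do not depend on these variables.

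**Condition A1.** *The density of $X$ is continuous and positive at $x_0$, and $\theta$ has $p+1$ continuous derivatives on $\mathcal U$. The law of $\xi$ under $\mathrm P_x$ is weakly continuous at $x=x_0$.*

The next three conditions concern only the square-integrable part.

**Condition A2.** *With $Z(y)=1+\sup_t\|g(y,t)\|$, the variable $Z(Y)^2$ is uniformly integrable under the laws $\mathrm P_x$. The matrix $V$ is positive definite, and*
$$
\mathrm E_x\sup_{t:\,|t-s|\le r}\|g(Y,t)-g(Y,s)\|^2\le Cr .
$$

**Condition A3.** *$\mathrm E_xg(Y,t)=\{D+o(1)\}\{t-\theta(x)\}$ as $(x,t)\to(x_0,\theta(x_0))$.*

**Condition A4.** *$D\ne0$, and for every $\epsilon>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\beta\in\Theta,\ \|\beta-\lambda_n\|\ge\epsilon}h^{-1}\big\|\mathrm E\{w_1g(Y_1,z_1^\top\beta)\otimes z_1\}\big\|>0 .
$$

The last two conditions concern $u$. Neither requires $u$ itself to have a moment of any order.

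**Condition A5.** $\mathrm E_x\sup_{t:\,|t-\theta(x)|\le r}\|u(Y,t)-u(Y,\theta(x))\|\le Cr$.

**Condition B** (balance). *Let $\psi(\zeta)=\max\{-2,\min(2,\zeta)\}$. There are $c_0,C_0>0$ such that, whenever $\|b\|\le c_0$, the variable $\zeta=b^\top u(Y,\theta(x))$ satisfies*
$$
\mathrm E_x\psi(\zeta)\le C_0\,\mathrm P_x(\zeta\le-1)+\tfrac18\mathrm E_x\psi(\zeta)^2 .
$$

**Proposition 1.** *Write $U=u(Y,\theta(x))$. Condition B holds in each of the following cases.*

(a) *$U$ and $-U$ have the same law under each $\mathrm P_x$.*

(b) *$\mathrm E_xU=0$, and $C^{-1}\bar F(y)\le\mathrm P_x(|b^\top U|>y)\le C\bar F(y)$ for all $x\in\mathcal U$, all unit vectors $b$ and all $y\ge y_0$, where $\bar F$ is regularly varying with index $-\gamma<-1$.*

## Appendix: Proofs of theorems

Until the end of the proof of Theorem 2, its assumptions are in force, and sums and maxima run over the $i$ with $w_i>0$. Let $\xi_i=G(Y_i,\theta(X_i))$ and $G_i=\xi_i\otimes z_i$. Denote the blocks of $G_i$ by $g_i,u_i$ and those of $G_i(\beta)$ by $g_i(\beta),u_i(\beta)$. Both $\|g_i\|$ and $\|g_i(\beta)\|$ are at most $Z_i=\sqrt{p+1}\,Z(Y_i)$. Put
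$$
A_n(\beta)=\sum w_ig_i(\beta),\qquad A_n^0=\sum w_ig_i,\qquad W=f_0V\otimes S,
$$
$$
\kappa=\sqrt N\delta\ge1,\qquad \ell(\beta)=\max\{1,\|\beta-\lambda_n\|/\delta\}.
$$
"Locally uniformly" means uniformly on $\{\ell(\beta)\le C\}$ for each fixed $C$. Probabilities are outer probabilities where necessary, and VW stands for van der Vaart and Wellner (1996).

Finally, let $\chi_M(\xi)=\min\{1,(M-\|\xi\|)_+\}$, $V_M=\mathrm E_{x_0}\{\chi_M(\xi)\xi\xi^\top\}$ and $W_M=f_0V_M\otimes S$. By Condition A1 and Chebyshev's inequality, for fixed $M$,
$$
N^{-1}\sum w_i\chi_M(\xi_i)G_iG_i^\top\to W_M\quad\text{in expectation and in probability.} \tag{A.1}
$$

**Lemma A.1.** *The matrix $V_M$ is positive definite for large $M$, and $V_M^{-1}$ decreases to $V^-=\mathrm{diag}(V^{-1},0)$. The least eigenvalue of the lower right $k_2\times k_2$ block of $V_M$ tends to infinity.*

*Proof.* For $a\ne0$, $a^\top V_Ma$ increases to $\mathrm E_{x_0}(a^\top\xi)^2\in(0,\infty]$. So the null spaces of $V_M$ decrease to $\{0\}$, and $V_M^{-1}$ eventually exists and decreases to a limit.

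Fix $e=(e_1^\top,e_2^\top)^\top$, and let $a$ be the limit of $a_M=V_M^{-1}e$. Since $a_M^\top V_Ma_M=e^\top V_M^{-1}e$ is bounded, Fatou's lemma gives $a=(a_1^\top,0)^\top\in L$ and
$$
\lim e^\top V_M^{-1}e=\lim(2a_M^\top e-a_M^\top V_Ma_M)\le2a_1^\top e_1-a_1^\top Va_1\le e^\top V^-e .
$$
Conversely, $e^\top V_M^{-1}e\ge2c^\top e-c^\top V_Mc\ge e^\top V^-e$ for $c=V^-e$. The last claim holds because the inverse of a diagonal block of $V_M$ is at most the corresponding block of $V_M^{-1}$. □

**Lemma A.2.** (i) *$\max Z_i=o_p(1/\delta)$, $\sum Z_i^2=O_p(N)$, and $N^{-1/2}A_n^0\xrightarrow{\mathcal L}\mathcal N(0,f_0V\otimes S^*)$.*

(ii) *Locally uniformly, $\sum\|g_i(\beta)-g_i\|^2=o_p(N)$, $\sum w_ig_i(\beta)g_i(\beta)^\top=N\{W+o_p(1)\}$, and*
$$
A_n(\beta)=A_n^0+Nf_0(D\otimes S)(\beta-\lambda_n-\mathrm{bias}_n)+o_p(N\delta). \tag{A.2}
$$

(iii) *For some $c>0$, uniformly on $\Theta$,*
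$$
\|A_n(\beta)\|\ge cN\|\beta-\lambda_n\|-O_p(N\delta),\qquad \sum\|u_i(\beta)-u_i\|\le O_p(N\delta)\,\ell(\beta)^2 .
$$

*Proof.* We have $\mathrm P(w_1>0)\le Ch$ and $1/\delta\ge\frac12\min(\sqrt N,h^{-p-1})$. A union bound, uniform integrability and (2.2) give the bound on $\max Z_i$. Markov's inequality gives the bound on $\sum Z_i^2$. By Conditions A1–A3, $g(Y,\theta(x))$ has conditional mean zero near $x_0$ and conditional covariance tending to $V$. The Lindeberg theorem completes (i). The weak law for uniformly integrable arrays also gives $N^{-1}\sum w_ig_ig_i^\top\to W$ in probability.

Taylor's formula yields, uniformly in $|v|\le1$,
$$
z(v)^\top\beta-\theta(x_0+hv)=z(v)^\top(\beta-\lambda_n)-\frac{(hv)^{p+1}\theta^{(p+1)}(x_0)}{(p+1)!}+o(h^{p+1}). \tag{A.3}
$$
By Condition A2, the local supremum of $\sum\|g_i(\beta)-g_i\|^2$ therefore has mean $O(N\delta)$. This proves the first two claims of (ii).

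Consider the coordinates of $h^{-1/2}w_1g_1(\beta)$, $\beta\in\Theta$. Their envelopes have bounded second moments and satisfy the Lindeberg condition. A ball of radius $r$ in $\Theta$ gives a bracket of $L_2(P)$-size $O(r^{1/2})$, so the bracketing numbers are polynomial, uniformly in $n$. Under these hypotheses the bracketing theorem for classes changing with $n$ (VW, Theorem 2.11.23) shows that $N^{-1/2}(A_n-\mathrm EA_n)$ is uniformly $O_p(1)$ and asymptotically equicontinuous on $\Theta$. Its value at $\lambda_n$ differs from $N^{-1/2}A_n^0$ by a centred vector with covariance $O(h^{p+1})$.

By Condition A3 and (A.3), as $\|\beta-\lambda_n\|+h\to0$,
$$
N^{-1}\mathrm EA_n(\beta)=f_0(D\otimes S)(\beta-\lambda_n-\mathrm{bias}_n)+o(\|\beta-\lambda_n\|+h^{p+1}).
$$
This proves (A.2). Since $D\otimes S$ has full column rank, it also proves the first bound of (iii) within a small fixed distance of $\lambda_n$. Condition A4 and the boundedness of $\Theta$ give that bound elsewhere.

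Finally, by Condition A5 and (A.3),
$$
\sum_{j\ge0}4^{-j}\sup_{\ell(\beta)\le2^j}\sum_i\|u_i(\beta)-u_i\|
$$
has mean at most $CN\delta\sum_j2^{-j}$. This gives the second bound of (iii). □

The next lemma is the main step. It concerns the empirical likelihood built from $u$ alone at the true function. Let
$$
R_n^0=\sup_b\sum w_i\log(1+b^\top u_i),\qquad H(s)=\min(s^2,|s|).
$$
We shall need no bound on $R_n^0$ itself. If $k_2=0$, set $R_n^0=0$ and $\pi_i=1$ below.

**Lemma A.3.** *With probability tending to one, $R_n^0$ is attained at some $\hat b$. The weights $\pi_i=(1+\hat b^\top u_i)^{-1}$ satisfy*
$$
\sum w_i\pi_iu_i=0,\qquad\sum w_i(\pi_i-1)=0. \tag{A.4}
$$
*Furthermore,*
$$
\hat b=o_p(N^{-1/2}),\qquad H_n:=\sum w_iH(\pi_i-1)=O_p(1),\qquad \Delta_n:=\sum w_i|\pi_i-1|Z_i=o_p(\sqrt N).
$$

*Proof.* Let $d=k_2(p+1)$, and define
$$
\rho(b)^2=n\mathrm E\{w_1\psi(b^\top u_1)^2\},\qquad\mathcal E_r=\{b\in\mathbb R^d:\rho(b)\le r\}.
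$$
The function $\rho$ is continuous, vanishes at zero and is nondecreasing along rays. Fix $r\ge1$.

*Step 1: the size of $\mathcal E_r$.* Let $\|b\|=\epsilon N^{-1/2}$. For fixed $M$ and large $n$, we have $|b^\top u_1|\le2$ whenever $w_1\chi_M(\xi_1)>0$. Hence $\rho(b)^2\ge n\mathrm E\{w_1\chi_M(\xi_1)(b^\top u_1)^2\}$. By (A.1) and Lemma A.1, if $M$ is large enough this eventually exceeds $r^2$ for all such $b$. Thus $\mathcal E_r$ is eventually compact, and
$$
\sup_{b\in\mathcal E_r}\|b\|=o(N^{-1/2}). \tag{A.5}
$$

*Step 2: fluctuations on $\mathcal E_r$.* Choose $b_1,\dots,b_d\in\mathcal E_r$ to maximize $|\det(b_1,\dots,b_d)|$. The maximum is positive because $\mathcal E_r$ contains a neighbourhood of zero. By Cramer's rule, each $b\in\mathcal E_r$ equals $\sum_jc_jb_j$ with $|c_j|\le1$. Therefore
$$
w_1|\psi(b^\top u_1)|\le F_r:=w_1\sum_{j=1}^d|\psi(b_j^\top u_1)|,\qquad n\mathrm EF_r^2\le\|K\|_\infty d^2r^2 .
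$$

Let $\phi$ be monotone with $|\phi|\le2|\psi|$. The functions $w_1\phi(b^\top u_1)$, $b\in\mathcal E_r$, have envelope $2F_r$. They form a VC-subgraph class whose index is bounded in terms of $d$ (VW, Lemmas 2.6.15 and 2.6.18). For such a class, the expected supremum of the centred sum is at most $\sqrt n$ times the $L_2$-norm of the envelope, times a constant depending only on the index (VW, Theorems 2.6.7 and 2.14.1). Thus
$$
\mathrm E\sup_{b\in\mathcal E_r}\Big|\sum w_i\phi(b^\top u_i)-n\mathrm E\{w_1\phi(b^\top u_1)\}\Big|\le Cr, \tag{A.6}
$$
with $C$ independent of $n$ and $r$. Apply this to $\psi$, $(\psi_+)^2$, $(\psi_-)^2$ and $1_{(-\infty,-1]}$. It follows that (A.6) also holds for
$$
\psi_1=\psi-C_01_{(-\infty,-1]},\qquad\psi_2=\psi_1-\psi^2/4 .
$$

Given $X_1$, the variable $b^\top u_1$ is a linear combination of $u(Y_1,\theta(X_1))$ whose coefficient vector has norm at most $\sqrt{p+1}\|b\|$. By (A.5) and Condition B, for large $n$ and all $b\in\mathcal E_r$,
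$$
n\mathrm E\{w_1\psi_1(b^\top u_1)\}\le\rho(b)^2/8,\qquad n\mathrm E\{w_1\psi_2(b^\top u_1)\}\le-\rho(b)^2/8. \tag{A.7}
$$

*Step 3: localization.* For $s>-1$ and $\pi=1/(1+s)$,
$$
\psi(s)-\frac s{1+s}\ge\max\Big\{\frac{\psi(s)^2}4,\frac{H(\pi-1)}2\Big\}. \tag{A.8}
$$
Indeed, the left side equals $s^2/(1+s)=(\pi-1)^2/\pi$ for $s\le2$, and is at least 1 for $s>2$.

With probability at least $1-C/r$, the suprema in (A.6) for $\psi_1$ and $\psi_2$ are both below $r^2/8$. We work on this event. Call $b$ feasible if $b^\top u_i>-1$ for all $i$. If $b$ is feasible and $\rho(b)=r$, then (A.7) and (A.8) give
$$
\frac d{dt}\sum w_i\log(1+tb^\top u_i)\Big|_{t=1}=\sum w_i\frac{b^\top u_i}{1+b^\top u_i}\le\sum w_i\psi_2(b^\top u_i)<0 .
$$
By concavity along rays, each feasible point outside $\mathcal E_r$ is strictly worse than some point of $\mathcal E_r$. The criterion is upper semicontinuous, so its supremum is attained, and every maximizer lies in $\mathcal E_r$.

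The feasible set is open, so the gradient vanishes at $\hat b$. This is the first identity in (A.4), and multiplying it by $\hat b^\top$ gives the second. Now (A.4), (A.7) and (A.8) yield
$$
H_n\le2\sum w_i\psi(\hat b^\top u_i)=2\sum w_i\psi_1(\hat b^\top u_i)\le r^2/2 .
$$
As $r$ is arbitrary, $\hat b$ exists with probability tending to one and $H_n=O_p(1)$. By (A.5), $\hat b=o_p(N^{-1/2})$.

*Step 4: the bound on $\Delta_n$.* Fix $M$. Terms with $\|\xi_i\|\le M$ have $|\pi_i-1|=o_p(N^{-1/2})$ uniformly, and contribute $o_p(\sqrt N)$. Terms with $\pi_i>2$ contribute at most $H_n\max Z_i=o_p(\sqrt N)$. By the Cauchy–Schwarz inequality, the remaining terms contribute at most
$$
H_n^{1/2}\Big\{\sum w_iZ_i^21(\|\xi_i\|>M)\Big\}^{1/2}.
$$
The mean of the sum in braces, divided by $N$, tends to zero as $n\to\infty$ and then $M\to\infty$. This follows from the uniform integrability of $Z^2$ and the weak continuity of the law of $\xi$. □

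We next insert a shrunken copy of $\hat b$ into (1.2). Shrinking keeps the multiplier feasible when $\beta$ moves, at only a logarithmic cost.

**Lemma A.4.** *Fix $C>0$ and $\tau_0<1$. Uniformly over $\beta\in\Theta$, $\|a\|\le C\delta$ and $0<\tau\le\tau_0$ with $\tau\kappa\ell(\beta)^2\le C$,*
$$
\Phi_n\big(\beta,(a,\tau\hat b)\big)\ge R_n^0-4H_n\log(1/\tau)+\sum w_i\log\{1+a^\top g_i(\beta)\}-o_p(\kappa).
$$

*Proof.* Write $\zeta_i=\hat b^\top u_i$ and $y_i=(1-\tau)(\pi_i-1)$. Then $1+\tau\zeta_i=(1+\zeta_i)(1+y_i)$, and $\sum w_iy_i=0$ by (A.4).

If $\pi_i\ge1/2$, then $y_i-\log(1+y_i)\le H(y_i)\le\log(1/\tau)H(\pi_i-1)$. If $\pi_i<1/2$, then $y_i-\log(1+y_i)\le\log(1/\tau)\le4\log(1/\tau)H(\pi_i-1)$. Hence
$$
\sum w_i\log(1+\tau\zeta_i)\ge R_n^0-4H_n\log(1/\tau). \tag{A.9}
$$

Let $q_i=1/(1+\tau\zeta_i)$, so that $0<q_i\le1/(1-\tau_0)$ and $|q_i-1|\le|\pi_i-1|$. For $\alpha=(a,\tau\hat b)$ we have
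$$
1+\alpha^\top G_i(\beta)=(1+\tau\zeta_i)(1+s_i),\qquad s_i=q_i\big[a^\top g_i(\beta)+\tau\hat b^\top\{u_i(\beta)-u_i\}\big].
$$
Lemmas A.2 and A.3 give $\max|a^\top g_i(\beta)|=o_p(1)$ and
$$
\tau\|\hat b\|\sum\|u_i(\beta)-u_i\|\le o_p(1)\,\tau\kappa\ell(\beta)^2=o_p(1).
$$
Therefore $\max|s_i|=o_p(1)$, and
$$
\sum w_i|s_i-a^\top g_i(\beta)|\le\|a\|\Delta_n+o_p(1)=o_p(\kappa).
$$
Since the logarithm is Lipschitz near 1, the result follows from (A.9). □

We can now separate the two parts of the likelihood. To handle the multiplier at the same time, define
$$
R_n(\beta,\eta)=\sup_\alpha\{\Phi_n(\beta,\alpha)+\alpha^\top\eta\},\qquad\eta=(\eta_1^\top,\eta_2^\top)^\top .
$$

**Lemma A.5.** *Locally uniformly in $\beta$, and uniformly in $\|\eta\|\le CN\delta$,*
$$
R_n(\beta,\eta)=R_n^0+\frac1{2N}\{A_n(\beta)+\eta_1\}^\top W^{-1}\{A_n(\beta)+\eta_1\}+o_p(\kappa^2). \tag{A.10}
$$
*With probability tending to one, $\Phi_n(\beta,\cdot)$ has a unique maximizer for all these $\beta$.*

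*Proof.* For the lower bound, fix $\epsilon>0$ and take
$$
a=(NW)^{-1}\{A_n(\beta)+\eta_1\}=O_p(\delta),\qquad\tau=\exp(-\epsilon\kappa^2).
$$
Then $\tau\le e^{-\epsilon}$ and $\tau\kappa$ is bounded, so Lemma A.4 applies. By Lemma A.2,
$$
\sum w_i\log\{1+a^\top g_i(\beta)\}=a^\top A_n(\beta)-\tfrac12Na^\top Wa+o_p(\kappa^2).
$$
Also $\tau\hat b^\top\eta_2=o_p(\kappa)$. We obtain the lower bound in (A.10), less $4\epsilon H_n\kappa^2$. Since $H_n=O_p(1)$ and $\epsilon$ is arbitrary, the lower bound follows.

For the upper bound, we correct the weights $\pi_i$ on the observations with $\|\xi_i\|\le M$. Put $e=\sum w_i\pi_iG_i(\beta)+\eta$. By the bound on $\Delta_n$, the first block of $e$ is $A_n(\beta)+\eta_1+o_p(\sqrt N)$. By (A.4), the second block is $\sum w_i\pi_i\{u_i(\beta)-u_i\}+\eta_2$. This is $O_p(N\delta)$, by Lemma A.2(iii) and the inequality $w_i\pi_i\le2\|K\|_\infty+H_n$. Thus $\|e\|=O_p(N\delta)$, and $e$ does not depend on $M$.

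Fix a large $M$. By Lemma A.2, $\sum\|G_i(\beta)-G_i\|=o_p(N)$. Together with (A.1), this gives
$$
J:=\sum w_i\chi_M(\xi_i)G_i(\beta)G_i^\top=N\{W_M+o_p(1)\}.
$$
Set $c=-J^{-1}e=O_p(\delta)$ and $\tilde\pi_i=\pi_i+\chi_M(\xi_i)G_i^\top c$. Where $\chi_M(\xi_i)>0$, both $\pi_i$ and $\tilde\pi_i$ are $1+o_p(1)$ uniformly. So all $\tilde\pi_i$ are positive with probability tending to one. By construction,
$$
\sum w_i\tilde\pi_iG_i(\beta)+\eta=0. \tag{A.11}
$$

Let $\Lambda(s)=s-1-\log s$. For $\tilde\pi>0$ we have $\log(1+s)\le\Lambda(\tilde\pi)+\tilde\pi s$. Hence (A.11) implies $R_n(\beta,\eta)\le\sum w_i\Lambda(\tilde\pi_i)$. By (A.4), $\sum w_i\Lambda(\pi_i)=R_n^0$. Since $\Lambda'(\pi_i)=-\hat b^\top u_i$ and $\chi_M^2\le\chi_M$, Taylor's formula gives
$$
R_n(\beta,\eta)-R_n^0\le O_p(N\|\hat b\|\|c\|)+\{\tfrac12+o_p(1)\}\sum w_i\chi_M(\xi_i)(G_i^\top c)^2=\frac{e^\top W_M^{-1}e}{2N}+o_p(\kappa^2).
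$$
Now $\|e\|^2/N=O_p(\kappa^2)$, and $W_M^{-1}\to\mathrm{diag}(W^{-1},0)$ by Lemma A.1. Letting $M\to\infty$ after $n\to\infty$ proves the upper bound.

Finally, the vectors $G_i(\beta)$ span $\mathbb R^{k(p+1)}$ because $J$ is invertible. By (A.11) with $\eta=0$, zero is interior to their convex hull. Thus $\Phi_n(\beta,\cdot)$ is strictly concave on a bounded domain and tends to $-\infty$ at its boundary. It therefore has a unique maximizer. □

**Proof of Theorem 1.** Apply Lemma A.4 with $\tau=1/\{2\kappa\ell(\beta)^2\}$ and $a=\delta A_n(\beta)/\|A_n(\beta)\|$, taking $a=0$ if $A_n(\beta)=0$. Use Lemma A.2 and the inequality $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Uniformly on $\Theta$,
$$
\begin{aligned}
R_n(\beta)-R_n^0&\ge\delta\|A_n(\beta)\|-\delta^2\sum w_iZ_i^2-4H_n\log\{2\kappa\ell(\beta)^2\}-o_p(\kappa)\\
&\ge\kappa^2\big[c\,\ell(\beta)-O_p(1)\{1+\log\ell(\beta)\}\big].
\end{aligned} \tag{A.12}
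$$
By Lemma A.5, $R_n(\lambda_n)-R_n^0=O_p(\kappa^2)$. Since $R_n(\hat\beta)\le R_n(\lambda_n)+o_p(1)$, we conclude that $\ell(\hat\beta)=O_p(1)$. □

**Proof of Theorem 2.** Let
$$
\beta^*=\lambda_n+\mathrm{bias}_n-(Nf_0I)^{-1}(D^\top V^{-1}\otimes S^{-1})A_n^0 .
$$
Then $\ell(\beta^*)=O_p(1)$, and $\beta^*\in\Theta$ with probability tending to one. Insert (A.2) into (A.10) with $\eta=0$ and complete the square. Locally uniformly,
$$
R_n(\beta)-R_n(\beta^*)=\tfrac12Nf_0I(\beta-\beta^*)^\top S(\beta-\beta^*)+o_p(\kappa^2). \tag{A.13}
$$
By Theorem 1 we may take $\beta=\hat\beta$. This gives $\hat\beta-\beta^*=o_p(\delta)$, which is (i).

In (ii), $\kappa$ is bounded, so the limit of $\hat\beta$ follows from Lemma A.2(i). The multiplier exists and is unique by Lemma A.5. For every $\eta$ it satisfies $R_n(\hat\beta,\eta)\ge R_n(\hat\beta)+\hat\alpha^\top\eta$. Take $\eta$ to be $\pm\epsilon\sqrt N$ times a coordinate vector, apply (A.10), and let $\epsilon\to0$ after $n\to\infty$. This gives $\sqrt N\hat\alpha_u=o_p(1)$ and
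$$
\sqrt N\hat\alpha_g=N^{-1/2}W^{-1}A_n(\hat\beta)+o_p(1)=f_0^{-1}(\Pi\otimes S^{-1})N^{-1/2}A_n^0+o_p(1).
$$
The stated covariance follows from $\Pi V\Pi=\Pi$.

For (iii), note that $\lambda_n$ satisfies the constraint $\beta_0=\theta(x_0)$. By (A.12), both infima may be restricted to $\ell(\beta)\le C$ with probability arbitrarily close to one. By (A.13), the statistic then equals
$$
Nf_0I\{\beta_0^*-\theta(x_0)\}^2/(S^{-1})_{00}+o_p(1).
$$
Since $\sqrt N\,\mathrm{bias}_n\to0$, the result follows. □

**Proof of Theorem 3.** We tilt the conditional law by a bounded function. Put $v=(x-x_0)/h$ and $\theta_n(x)=\theta(x)+N^{-1/2}\varphi(v)$. For $|v|\le1$ and a fixed large $M$, define
$$
t_x=\chi_M(\xi)\xi-\mathrm E_x\{\chi_M(\xi)\xi\},\qquad J_x=\mathrm E_x\{G(Y,\theta_n(x))t_x^\top\},\qquad e_x=\sqrt N\,\mathrm E_xG(Y,\theta_n(x)).
$$
All the limits below are uniform in $|v|\le1$. By Conditions A2 and A5, $\mathrm E_x\|G(Y,\theta_n(x))-\xi\|\to0$. With $\mathrm E_x\xi=0$ and Condition A1, this gives $J_x\to V_M$. By Conditions A3 and A5, $e_x$ is bounded and its first block is $\varphi(v)D+o(1)$.

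Let $s_{n,M}=-t_x^\top J_x^{-1}e_x$ for $|v|\le1$, and $s_{n,M}=0$ otherwise. This function is bounded and has conditional mean zero. Hence, for large $n$, $(1+N^{-1/2}s_{n,M})\,dP$ is a probability law with the same distribution of $X$. Under it, the conditional mean of $G(Y,\theta_n(x))$ is $N^{-1/2}(e_x-J_xJ_x^{-1}e_x)=0$.

Put $s_n=-\varphi(v)D^\top V^{-1}g(Y,\theta(x))$. Since $\chi_M^2\le\chi_M$, direct multiplication gives
$$
\mathrm E_{x_0}\big[\{\chi_M(\xi)V_M^{-1}\xi-V^-\xi\}\{\chi_M(\xi)V_M^{-1}\xi-V^-\xi\}^\top\big]\le V_M^{-1}-V^- .
$$
The corresponding expectation under $\mathrm P_x$ converges to this one by Conditions A1 and A2. Centring can only reduce a second moment. Consequently
$$
\limsup_{n\to\infty}\sup_{|v|\le1}\mathrm E_x(s_{n,M}-s_n)^2\le C\|V_M^{-1}-V^-\|,
$$
with $C$ independent of $M$. Lemma A.1 uses only the definition of $L$ and the positive definiteness of $V$, so the right side tends to zero as $M\to\infty$.

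Let $M=M_n\to\infty$ slowly enough that the construction remains valid, $\sup|s_{n,M_n}|=o(\sqrt N)$ and $\sup_x\mathrm E_x(s_{n,M_n}-s_n)^2\to0$. This defines $P_{n,\varphi}$. Expanding the logarithm, the log likelihood ratio is
$$
N^{-1/2}\sum_{i=1}^ns_n(X_i,Y_i)-\frac1{2N}\sum_{i=1}^ns_n(X_i,Y_i)^2+o_p(1).
$$
The second sum divided by $N$ tends in probability to $f_0I\int\varphi^2$. This proves (i).

For (ii), take $\varphi=t^\top S^{-1}zK$ with $t\in\mathbb R^{p+1}$. Then $\int\varphi^2=t^\top\Omega t$ and $S^{-1}\int Kz\varphi=\Omega t$. By (2.4) and the Lindeberg theorem, the experiments indexed by $t$ are asymptotically normal with information matrix $f_0I\Omega$. The convolution theorem (VW, Theorem 3.11.2) states that the limit law of a regular estimator of $\Omega t$ then has a centred Gaussian factor with covariance $\Omega(f_0I\Omega)^{-1}\Omega=\Omega/(f_0I)$.

For (iii), the log likelihood ratio (2.4) and $\sqrt N$ times (2.3) are jointly asymptotically normal, with cross-covariance $S^{-1}\int Kz\varphi$. Le Cam's third lemma gives regularity. □

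**Proof of Theorem 4.** The construction uses a remote atom, as in Bahadur and Savage (1956). Let $\mathcal Q$ be the set of nondegenerate, boundedly supported laws with mean zero, and let $d(Q,Q')=\int(1+|y|)\,d|Q-Q'|$.

Fix $Q\in\mathcal Q$ with variance $\sigma^2$, an integer $j\ge1$ and $\epsilon>0$. Let $K^*$ be the first coordinate of $S^{-1}zK$, so that $\int K^*=1$. By Theorem 2, under $Q$,
$$
\sqrt N\tilde\theta_n=\frac1{\sqrt N}\sum_{i=1}^nK^*(v_i)\frac{\sigma^2Y_i^{(1)}+Y_i^{(2)}}{1+\sigma^2}+o_p(1).
$$
Let $d\bar Q_n=(1+aN^{-1/2}y)\,dQ$, which has mean $\mu_n=a\sigma^2N^{-1/2}$. The law of $\tilde\theta_n$ under $\bar Q_n$ is the same as when only the observations with $|v_i|\le1$ are tilted. By Le Cam's third lemma, $\sqrt N\tilde\theta_n$ is then asymptotically normal, with mean $a\sigma^2/(1+\sigma^2)$ and a variance that does not depend on $a$. Choose $a$ so large that $\mathrm P_{\bar Q_n}(\sqrt N\tilde\theta_n>j)>3/4$ for all large $n$.

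Let $Q'$ be the mixture that gives weight $1-n^{-2}$ to $\bar Q_n$ and weight $n^{-2}$ to the point $y'=-(n^2-1)\mu_n$. Then $Q'\in\mathcal Q$. The laws of the sample under $Q'$ and $\bar Q_n$ differ by at most $1/n$ in total variation. For all sufficiently large $n$, therefore,
$$
d(Q,Q')\le\epsilon,\qquad\mathrm P_{Q'}(\sqrt N\tilde\theta_n>j)>2/3,\qquad n^{-2}y'^2\ge j .
$$

Starting from any $Q_0\in\mathcal Q$, iterate this step to obtain laws $Q_j$, increasing sample sizes $n_j$ and atoms $y_j$. Choose the successive tolerances so that $\sum_{l>j}d(Q_{l-1},Q_l)\le n_j^{-2}/6$ for every $j$. Then $Q_j$ converges in $d$ to a law $Q$ with mean zero. This law gives mass at least $n_j^{-2}/2$ to $y_j$, so its variance is infinite. At sample size $n_j$,
$$
\mathrm P_Q(\sqrt N\tilde\theta_{n_j}>j)>2/3-1/6=1/2 .
$$
Conditions A1–A5 hold for $Q$ with $g=y^{(1)}-t$ and $u=y^{(2)}-t$, and $I=1$. □

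**Proof of Proposition 1.** In case (a), $\mathrm E_x\psi(\zeta)=0$. In case (b), for any $A>0$,
$$
\mathrm E_x\psi(\zeta)=\mathrm E_x\{\psi(\zeta)-\zeta\}\le\mathrm E_x(-\zeta-2)_+\le A\,\mathrm P_x(\zeta\le-1)+\mathrm E_x(|\zeta|-A)_+ .
$$
Put $y=1/\|b\|$. By Karamata's theorem, as $y\to\infty$ the last term is at most
$$
Cy^{-1}\int_{Ay}^\infty\bar F=\{1+o(1)\}\,\frac{CA^{1-\gamma}}{\gamma-1}\,\bar F(y).
$$
On the other hand, $\mathrm E_x\psi(\zeta)^2\ge\mathrm P_x(|\zeta|>1)\ge\bar F(y)/C$. Choose $C_0=A$ large, and then $c_0$ small. □
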